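# Concentration of Schauder Bases in $L^1$ and the Critical Smoothness for Schauder Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^1$ convergence theorem for adaptive Schauder stochastic mirror descent requires a basis with $\|\phi_j\|_\infty=O(j^{2s})$, where $s$ is the smoothness of the generalized Besov space. The normalized Haar and Franklin systems qualify only for $s\ge\frac12$. We ask whether a flatter basis can do better, and prove that none can. In every normalized Schauder basis of $L^1$, a fixed proportion of the first $n$ elements carry a fixed part of their mass on sets of measure $(\log n)^{O(1)}/n$. For orthonormal systems we prove an entropy inequality with no logarithmic loss. It shows that the least possible basis constant in $L^1$ of $n$ orthonormal functions bounded by $M\le\sqrt n$ has order $1+\log(n/M^2)$. In particular, no orthonormal basis of $L^1[0,1]$ or $C[0,1]$ satisfies $\|\phi_n\|_\infty=o(\sqrt n)$. These results give the sharp growth exponents in the unboundedness theorems of Olevskii and Szarek.

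## 1 Introduction

Let $(X,Y)$ have distribution $\rho$, let $\rho_X$ be the distribution of $X$ on $\Omega$, and consider the problem
$$\min_{f\in L^1_{\rho_X}(\Omega)}\mathbb E_\rho[\ell(f(X),Y)]$$
for a convex Lipschitz loss $\ell$. Bai, Lu and Shi [1] solve it by stochastic mirror descent on the coefficients of a Schauder basis $\{\phi_j\}$. They measure regularity in the generalized Besov space
$$\mathcal B^s_{1,1}=\Big\{\sum_j\beta_j\phi_j:\ \sum_j j^{2s}|\beta_j|<\infty\Big\}.$$
Their rate $N^{-1/2}$ for $N$ samples [1, Theorem 2] is stated for every $s>0$, provided that
$$M_1:=\sup_{j\ge1}j^{-2s}\|\phi_j\|_\infty<\infty. \tag{1}$$
Condition (1) says that $\mathcal B^s_{1,1}$ embeds in $L^\infty$. Normalized in $L^1$, the Haar and Franklin systems satisfy it exactly when $s\ge\frac12$. The Fourier system satisfies it for every $s$, but is not a basis of $L^1$. Smaller values of $s$ are of practical interest, and the experiments in [1] include $s=\frac14$. This suggests a question: *for which $s$ does some normalized Schauder basis of $L^1$ satisfy (1)?*

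Classical results exclude $s=0$. Olevskii [9, 10] proved that a uniformly bounded orthonormal system is never a basis of $C$ or $L^1$, and obtained logarithmic lower bounds for its Lebesgue functions. Bochkarev [2] proved such bounds for their arithmetic means; see also [5]. Kwapień and Szarek [8] treated biorthogonal systems, and Szarek [11] showed that no normalized basis of $L^1$ is uniformly integrable. The logarithmic estimates concern systems with a fixed bound $M$, and their constants deteriorate as $M$ grows. We know of no earlier result that forces polynomial growth of $\|\phi_j\|_\infty$, which is needed to exclude any $s>0$.

We show that on $[0,1]$ the answer is exactly $s\ge\frac12$. For orthonormal systems, the basis constant dominates an entropy, and this gives the optimal order simultaneously in $n$ and $M$. For arbitrary bases, we prove Haar-type concentration up to a power of $\log n$. This also yields subsets of almost linear size that are equivalent to the unit vector basis of $\ell^1$.

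Following Olevskii and Bochkarev, we regard the partial sum kernel as a function of the summation index and add up its oscillations over many scales. Their arguments use uniform boundedness to control the increments of this function. We instead run the index on a clock that depends on the point of $\Omega$, and control the resulting error by exchanging the two variables of the kernel. For general bases we also split intervals by comparing oscillation with variation, a device modelled on the work of Cohen, Dahmen, Daubechies and DeVore [4].

Section 2 fixes notation, and Section 3 states and discusses the results. Their proofs occupy Section 4, with two auxiliary lemmas in Appendix A.

## 2 Preliminaries

All functions are real, and $\rho_X$ is an arbitrary probability measure. We write $dx$ for $d\rho_X(x)$, $\|\cdot\|_p$ for the norm of $L^p=L^p_{\rho_X}(\Omega)$, and $[n]=\{1,\dots,n\}$.

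Let $\phi_1,\dots,\phi_n\in L^1$ and $\phi_1^*,\dots,\phi_n^*\in L^\infty$ be biorthogonal, so that $\int\phi_i\phi_j^*=\delta_{ij}$. For $0\le m\le n$, put
$$K_m(x,y)=\sum_{j\le m}\phi_j(x)\phi_j^*(y),\qquad S_mf(x)=\int K_m(x,y)f(y)\,dy,\qquad \lambda_m(y)=\int|K_m(x,y)|\,dx.$$
The functions $\lambda_m$ are the Lebesgue functions. By the usual formula for the norm of an integral operator on $L^1$, the basis constant of the system is
$$\Lambda_n:=\max_{m\le n}\|S_m\|_{L^1\to L^1}=\max_{m\le n}\|\lambda_m\|_\infty\ge1.$$
For an interval $I\subset[n]$, let $K_I(x,y)=\sum_{j\in I}\phi_j(x)\phi_j^*(y)$. This is a difference of two kernels $K_m$, so
$$\int|K_I(x,y)|\,dx\le2\Lambda_n,\qquad \|\phi_j\|_1\,|\phi_j^*(y)|\le2\Lambda_n. \tag{2}$$
After modification on a null set, these bounds and $\lambda_m(y)\le\Lambda_n$ hold for all $y$.

A Schauder basis of $L^1$ satisfies $\Lambda:=\sup_n\Lambda_n<\infty$. For an orthonormal system of bounded functions we take $\phi_j^*=\phi_j$. The kernels are then symmetric, so $\sup_n\Lambda_n<\infty$ also holds for orthonormal bases of $C[0,1]$.

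Our benchmarks are the Haar and Franklin systems on $[0,1]$. Both are orthonormal bases of $L^1$, and both satisfy
$$\|\phi_j\|_t/\|\phi_j\|_p\asymp j^{\frac1p-\frac1t},\qquad 1\le p\le t\le\infty. \tag{3}$$
This is immediate for the Haar system. For the Franklin system, which is also a basis of $C[0,1]$, see [3].

## 3 Main Results

### 3.1 Orthonormal Systems

Put $W=\sum_{j\le n}\phi_j^2$. Wherever $W(y)>0$, the numbers $\phi_j(y)^2/W(y)$ form a probability distribution on $[n]$. Its entropy measures how many functions are active at $y$. The first theorem bounds the average of this entropy by the basis constant. Terms with $\phi_j(y)=0$ are read as zero.

**Theorem 1.** *Let $\phi_1,\dots,\phi_n\in L^\infty$ be orthonormal. Then*
$$\sum_{j=1}^n\int\phi_j^2\log\frac{W}{\phi_j^2}\ \le\ 2n+14\sum_{j=1}^n\int\phi_j^2(\lambda_{j-1}+\lambda_j)\ \le\ 30\,\Lambda_n n. \tag{4}$$

**Corollary 1.** *Under the same assumption,*
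$$\Big(\prod_{j=1}^n\|\phi_j\|_\infty\Big)^{1/n}\ge e^{-15\Lambda_n}\sqrt n, \tag{5}$$
*and for $0<\varepsilon<1$,*
$$\#\{j\le n:\ \|\phi_j\|_\infty^2\le\varepsilon n\}\le\frac{61\,\Lambda_n}{\log(1/\varepsilon)}\,n. \tag{6}$$
*Moreover, for $1\le M\le\sqrt n$, let $\Lambda(n,M)$ be the infimum of $\Lambda_n$ over orthonormal systems on $[0,1]$ with $\max_j\|\phi_j\|_\infty\le M$. Then*
$$\max\Big\{1,\ \frac1{30}\log\frac n{M^2}\Big\}\le\Lambda(n,M)\le3+\log_2\frac n{M^2}. \tag{7}$$

For fixed $M$, the lower bound in (7) has the classical order $\log n$. The corollary shows that this order persists up to $M=n^{1/2-\delta}$ for any fixed $\delta>0$, and that $\Lambda(n,M)\to\infty$ whenever $M=o(\sqrt n)$. Hence every orthonormal basis of $L^1[0,1]$ or $C[0,1]$ satisfies $\max_{j\le n}\|\phi_j\|_\infty\ge c\sqrt n$ for all $n$. The Haar and Franklin systems attain this order.

### 3.2 General Schauder Bases

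Without orthogonality, the products $\phi_j\phi_j^*$ may change sign and the kernels need not be symmetric. Nevertheless, half of the trace $n=\sum_j\int\phi_j\phi_j^*$ is carried by the sets where these products are very large. For $n\ge2$ and $\Lambda\ge1$, put
$$d=\lceil\log_2n\rceil+1,\qquad R_n=(33\Lambda d^2)^{\lceil256\Lambda^2\rceil}.$$
For fixed $\Lambda$, the quantity $R_n$ grows like a power of $\log n$.

**Theorem 2.** *Let $(\phi_j,\phi_j^*)_{j\le n}$ be biorthogonal, with $n\ge2$, $\|\phi_j\|_1=1$ and $\Lambda_n\le\Lambda$. Let $\omega\ge0$ satisfy $\int\omega=1$, and put $A_j=\{\phi_j\phi_j^*>n\omega/R_n\}$. Then*
$$\sum_{j=1}^n\int_{A_j}\phi_j\phi_j^*\ge\frac n2. \tag{8}$$
*Consequently, there is a set $J_n\subset[n]$ with $|J_n|\ge n/(8\Lambda)$ such that*
$$\int_{A_j}|\phi_j|\ge\frac1{8\Lambda},\qquad\int_{A_j}\omega\le\frac{2\Lambda R_n}{n}\qquad(j\in J_n). \tag{9}$$

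For $\omega=1$, the sets $A_j$ have measure $O(R_n/n)$. This contains Szarek's theorem on uniform integrability, and the Haar system shows that the scale $1/n$ cannot be improved. Another choice of $\omega$ gives the following finite-dimensional statement.

**Corollary 2.** *Under the assumptions of Theorem 2, there is $\sigma\subset[n]$ with $|\sigma|\ge n/(2^{11}\Lambda^3R_n)$ such that, for all real $\beta_j$,*
$$\Big\|\sum_{j\in\sigma}\beta_j\phi_j\Big\|_1\ge\frac1{16\Lambda}\sum_{j\in\sigma}|\beta_j|.$$

Neither statement assumes completeness. They therefore also apply to the normalized coefficient functionals of any Schauder basis of $C(\Omega)$, with $\Omega$ compact. One takes densities with respect to a probability measure dominating the first $n$ of them.

### 3.3 The Critical Smoothness

We can now answer the question of Section 1.

**Theorem 3.** *Let $\{\phi_j\}_{j\ge1}$ be a Schauder basis of $L^1$. Let $s>0$ and $1\le p<t\le\infty$, and suppose that $\|\phi_j\|_p=1$ for all $j$.*

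1. *If $\sup_jj^{-2s}\|\phi_j\|_t<\infty$, then $2s\ge\frac1p-\frac1t$.*
2. *If $\sum_jj^{-2sr}\|\phi_j\|_t^r<\infty$ for some $r>0$, then $2s\ge\frac1r+\frac1p-\frac1t$.*

*In particular, $L^1[0,1]$ has a normalized Schauder basis satisfying (1) if and only if $s\ge\frac12$.*

For $p>1$, the series in part 2 with $r=\min\{2,p/(p-1)\}$ is the basis condition of [1, Theorem 1]. It is verified there for the Haar and Franklin systems when $2s>\frac1r+\frac1p-\frac1t$. Thus no system that is also a basis of $L^1$ lowers this threshold.

**Remark 3.1.** The hypotheses of [1] allow $\|\phi_j\|_1\le1$, so (1) can be forced by shrinking the basis. This shrinks the unit ball of $\mathcal B^s_{1,1}$ as well. Whatever the normalization, (1) and estimate (17) below show that its vertices satisfy
$$\|j^{-2s}\phi_j\|_1\le16\Lambda^2M_1R_n/n\qquad(j\in J_n).$$
Up to logarithms, this is their size for the normalized Haar system at $s=\frac12$.

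## 4 Proofs

### 4.1 Proof of Theorem 1

Fix $y$ with $W=W(y)>0$. Put $p_j=\phi_j(y)^2$, $u_j=p_1+\dots+p_j$ and $u_0=0$. The intervals $\Delta_j=[u_{j-1},u_j]$ tile $[0,W]$. For each $x$, let $F_{x,y}$ be affine on each $\Delta_j$, with $F_{x,y}(u_j)=K_j(x,y)$. This is consistent when $p_j=0$, since then $K_j(x,y)=K_{j-1}(x,y)$. Define
$$E(x,y)=\int_0^W\!\!\int_0^W\frac{(F_{x,y}(u)-F_{x,y}(v))^2}{(u-v)^2}\,du\,dv,$$
and set $E(x,y)=0$ if $W(y)=0$. We estimate $\iint E$ from both sides.

*Lower bound.* For $u<v$ we have
$$F_{x,y}(v)-F_{x,y}(u)=\sum_j\theta_j\phi_j(y)\phi_j(x),$$
where the $\theta_j$ do not depend on $x$, and $\theta_j=1$ if $\Delta_j\subset[u,v]$. By orthonormality, the square of this difference has $x$-integral at least $\sum_{\Delta_j\subset[u,v]}p_j$. Summing only over $p_j>0$, we obtain
$$
\begin{aligned}
\int E(x,y)\,dx&\ge2\sum_jp_j\int_0^{u_{j-1}}\!\!\int_{u_j}^W\frac{dv\,du}{(v-u)^2}\\
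&=2\sum_jp_j\Big(\log\frac W{p_j}+\log\frac{u_j}W+\log\frac{W-u_{j-1}}W\Big).
\end{aligned}
$$
Monotonicity gives $\sum_jp_j\log(u_j/W)\ge\int_0^W\log(u/W)\,du=-W$, and the last sum is bounded in the same way. Since $\int W=n$,
$$\iint E\,dx\,dy\ge2\sum_j\int\phi_j^2\log\frac W{\phi_j^2}-4n. \tag{10}$$

*Upper bound.* Let $\kappa_j=\frac12(|K_{j-1}|+|K_j|)$. If $p_j>0$, the slope of $F_{x,y}$ on $\Delta_j$ is $\phi_j(x)/\phi_j(y)$. Convexity of $|F_{x,y}|$ on $\Delta_j$ therefore gives
$$\int_{\Delta_j}|F_{x,y}|\le\phi_j(y)^2\kappa_j(x,y),\qquad\int_{\Delta_j}|F_{x,y}|\,(F_{x,y}')^2\le\phi_j(x)^2\kappa_j(x,y).$$
By Lemma A.1,
$$E(x,y)\le\sum_j\big(32\,\phi_j(y)^2+24\,\phi_j(x)^2\big)\kappa_j(x,y).$$
The kernel $\kappa_j$ is symmetric. Exchanging $x$ and $y$ in the second term yields
$$\iint E\,dx\,dy\le28\sum_j\int\phi_j^2(\lambda_{j-1}+\lambda_j).$$
Together with (10), this proves the first inequality in (4). The second follows from $\lambda_j\le\Lambda_n$ and $\Lambda_n\ge1$. ∎

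### 4.2 Proof of Corollary 1

Jensen's inequality gives $\int W\log W\ge n\log n$. By (4),
$$2\sum_j\log\|\phi_j\|_\infty\ge\sum_j\int\phi_j^2\log\phi_j^2\ge n\log n-30\Lambda_nn.$$
This proves (5) and the lower bound in (7). The upper bound in (7) is Lemma A.2.

Let $B$ be the set counted in (6), so that $|B|=\sum_{j\in B}\int\phi_j^2$. The region $\{W\le\sqrt\varepsilon\,n\}$ contributes at most $\sqrt\varepsilon\,n$ to this sum. On its complement, $\log(W/\phi_j^2)\ge\frac12\log(1/\varepsilon)$ for $j\in B$. All terms on the left of (4) are nonnegative, so
$$|B|\le\sqrt\varepsilon\,n+\frac{60\Lambda_nn}{\log(1/\varepsilon)}.$$
Since $\sqrt\varepsilon\log(1/\varepsilon)\le1$, (6) follows. ∎

### 4.3 Proof of Theorem 2

Write $Q=33\Lambda d^2$ and $T=\lceil256\Lambda^2\rceil$, so that $R_n=Q^T$. Put
$$a(y)=\frac{n\omega(y)}{R_n},\qquad h_k(y)=Q^ka(y),\qquad w_I(x)=\sum_{j\in I}|\phi_j(x)|.$$
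Then $d\ge2$, $\int h_k\le n$ for $k\le T$, and $\int w_I=|I|$. By (2), $|\phi_j^*|\le2\Lambda$, and hence $|K_I(x,y)|\le2\Lambda w_I(x)$.

Suppose that (8) fails. We will construct a quantity $Z$ with incompatible lower and upper bounds. Every selection below is given by finitely many inequalities between measurable functions, so it is measurable.

**Step 1: a nonnegative clock.** Let $m_t(y)=K_t(y,y)$ and $m_t^*=\max_{0\le i\le t}m_i$. Define
$$\nu_t(y)=\big(m_t^*(y)-m_{t-1}^*(y)\big)\mathbf 1_{\{y\notin A_t\}},\qquad\nu_I=\sum_{t\in I}\nu_t.$$
Since $0\le m_t^*-m_{t-1}^*\le(\phi_t\phi_t^*)_+$, we have
$$0\le\nu_t(y)\le a(y),\qquad\nu_I(y)\le2\Lambda w_I(y). \tag{11}$$
If $\nu_t>0$, then $m_t=m_t^*$. Therefore
$$m_{t'}-m_t\ge\sum_{t<i<t'}\nu_i\qquad\text{whenever }t<t'\text{ and }\nu_t\nu_{t'}>0. \tag{12}$$
Finally, $\nu_{[n]}\ge m_n-\sum_j\mathbf 1_{A_j}\phi_j\phi_j^*$ and $\int m_n=n$. The failure of (8) thus gives
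$$V:=\int\nu_{[n]}(y)\,dy>\frac n2.$$

**Step 2: stopping intervals.** Split $[n]$ into two intervals of sizes as equal as possible, and repeat until only singletons remain. Let $\mathcal D$ be the resulting binary tree of intervals. Each index belongs to at most $d$ members of $\mathcal D$.

For $1\le k\le T$, let $\mathcal G_k(y)$ consist of the maximal $I\in\mathcal D$ with $\nu_I(y)\le h_k(y)$. By (11), this is a partition of $[n]$. Exactly $|\mathcal G_k|-1$ members of $\mathcal D$ satisfy $\nu_I>h_k$, namely the internal nodes of the subtree with leaves $\mathcal G_k$. Hence
$$(|\mathcal G_k|-1)h_k\le\sum_{I\in\mathcal D}\nu_I\le d\,\nu_{[n]}.$$
We keep only the intervals in
$$\mathcal H_k(y)=\Big\{I\in\mathcal G_k(y):\ \nu_I(y)>\frac{h_k(y)}{8d}\Big\}.$$
The discarded intervals have total $\nu$-mass at most $h_k/(8d)+\nu_{[n]}/8$. The integral of this function is at most $n/16+V/8\le V/4$. Thus
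$$\int\sum_{I\in\mathcal H_k(y)}\nu_I(y)\,dy\ge\frac34V. \tag{13}$$
Since $Q/(8d)>6$, every $I\in\mathcal H_k$ satisfies $\nu_I>6h_{k-1}\ge6a$. In particular, the families $\mathcal H_1(y),\dots,\mathcal H_T(y)$ are pairwise disjoint.

**Step 3: each scale contributes.** For $I\in\mathcal H_k(y)$, define
$$O_I(x,y)=\frac1{\nu_I(y)}\sum_{\substack{t,t'\in I\\t<t'}}\nu_t(y)\nu_{t'}(y)\,|K_{t'}(x,y)-K_t(x,y)|,\qquad g_I(x,y)=\frac{|K_I(y,x)|}{2\Lambda w_I(y)}.$$
The denominators are positive by (11), and $0\le g_I\le1$. Set
$$Z=\iint\sum_{k=1}^T\sum_{I\in\mathcal H_k(y)}O_I(x,y)\,g_I(x,y)\,dx\,dy.$$

For $t<t'$ in $I$, biorthogonality gives
$$\int\big(K_{t'}(x,y)-K_t(x,y)\big)K_I(y,x)\,dx=m_{t'}(y)-m_t(y).$$
Also, since $\nu_t\le a\le\nu_I/6$,
$$6\sum_{\substack{t,i,t'\in I\\t<i<t'}}\nu_t\nu_i\nu_{t'}\ge\nu_I^3-3\nu_I\sum_{t\in I}\nu_t^2\ge\frac12\nu_I^3.$$
Combining these two facts with (12), we find
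$$\int O_I(x,y)g_I(x,y)\,dx\ge\frac{\nu_I(y)^2}{24\Lambda w_I(y)}.$$
For each $k$ we have $\int\sum_{I\in\mathcal H_k(y)}w_I(y)\,dy\le n$. The Cauchy–Schwarz inequality, (13) and $V>n/2$ now give
$$Z\ge\frac T{24\Lambda}\cdot\frac{(3V/4)^2}{n}>\frac{3TV}{256\Lambda}\ge3\Lambda V. \tag{14}$$

**Step 4: the sum over all scales is bounded.** We have both $|K_{t'}-K_t|\le|K_{t'}|+|K_t|$ and, for $t,t'\in I$, $|K_{t'}(x,y)-K_t(x,y)|\le2\Lambda w_I(x)$. These imply, respectively,
$$O_I(x,y)\le\sum_{t\in I}\nu_t(y)|K_t(x,y)|, \tag{15}$$
$$O_I(x,y)\le\Lambda\,\nu_I(y)\,w_I(x). \tag{16}$$
For fixed $(x,y)$, call $I\in\mathcal H_k(y)$ *regular* if
$$h_k(y)w_I(x)\le32d^2\,O_I(x,y).$$

Suppose that $I\in\mathcal H_k(y)$ is not regular. By (11) and the definition of $\mathcal H_k$,
$$O_Ig_I\le\frac{h_k(y)w_I(x)}{32d^2}\cdot\frac{|K_I(y,x)|}{\nu_I(y)}\le\frac{w_I(x)\,|K_I(y,x)|}{4d}.$$
Each $I$ occurs for at most one $k$. We enlarge the sum to all of $\mathcal D$, which does not depend on $y$, and integrate first in $y$ using (2). The intervals that are not regular thus contribute to $Z$ at most
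$$\frac{2\Lambda}{4d}\sum_{I\in\mathcal D}|I|\le\frac{\Lambda n}2\le\Lambda V.$$

Now let $I\in\mathcal H_k(y)$ be maximal under inclusion among the regular intervals. A regular interval $J\subsetneq I$ belongs to $\mathcal H_l(y)$ for some $l<k$. Indeed, $l\ge k$ would give $\nu_I\le h_l$, contradicting $J\in\mathcal G_l$. The intervals in each $\mathcal H_l$ are disjoint, so (16) and the regularity of $I$ give
$$\sum_{l<k}\sum_{\substack{J\in\mathcal H_l(y)\\J\subset I}}O_J\le\Lambda w_I(x)\sum_{l<k}h_l(y)\le\frac{\Lambda w_I(x)h_k(y)}{Q-1}\le\frac{32\Lambda d^2}{Q-1}\,O_I\le O_I.$$
The maximal regular intervals are disjoint. By (15) and $g_I\le1$,
$$\sum_{I\text{ regular}}O_Ig_I\le2\sum_{t=1}^n\nu_t(y)|K_t(x,y)|.$$
Integrating first in $x$ bounds their contribution to $Z$ by $2\Lambda V$. Altogether $Z\le3\Lambda V$, which contradicts (14). This proves (8).

**Step 5: the set $J_n$.** The numbers $b_j=\int_{A_j}\phi_j\phi_j^*$ lie in $[0,2\Lambda]$ and have sum at least $n/2$. Hence $J_n=\{j:b_j\ge\frac14\}$ has at least $n/(8\Lambda)$ elements. Both bounds in (9) follow from
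$$\frac n{R_n}\int_{A_j}\omega\le b_j\le2\Lambda\int_{A_j}|\phi_j|.\qquad∎$$

### 4.4 Proof of Corollary 2

We use a standard extraction of almost disjoint functions; compare [7]. Apply Theorem 2 with $\omega=\frac1n\sum_j|\phi_j|$. Put $c=1/(8\Lambda)$ and $b_{ji}=\int_{A_i}|\phi_j|$. By (9), every $i\in J_n$ satisfies $b_{ii}\ge c$ and $\sum_jb_{ji}\le2\Lambda R_n$.

Form $\sigma_0$ by keeping each element of $J_n$ independently with probability $\delta=c/(16\Lambda R_n)$. Then delete every $j\in\sigma_0$ with $\sum_{i\in\sigma_0\setminus\{j\}}b_{ji}>c/4$. The expected number of deletions is at most
$$\frac4c\cdot2\Lambda R_n\delta^2|J_n|=\frac{\delta|J_n|}2.$$
Some outcome therefore leaves a set $\sigma$ with $|\sigma|\ge\delta|J_n|/2\ge n/(2^{11}\Lambda^3R_n)$.

The sets $A_j'=A_j\setminus\bigcup_{i\in\sigma\setminus\{j\}}A_i$, $j\in\sigma$, are disjoint. Integrating over their union gives
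$$\Big\|\sum_{j\in\sigma}\beta_j\phi_j\Big\|_1\ge\sum_{j\in\sigma}|\beta_j|\Big(\int_{A_j'}|\phi_j|-\sum_{i\in\sigma\setminus\{j\}}\int_{A_i'}|\phi_j|\Big)\ge\Big(\frac{3c}4-\frac c4\Big)\sum_{j\in\sigma}|\beta_j|.\qquad∎$$

### 4.5 Proof of Theorem 3

Apply Theorem 2 with $\omega=1$ to the functions $\phi_j/\|\phi_j\|_1$. Rescaling does not change the operators $S_m$. For $j\in J_n$, (9) and Hölder's inequality on $A_j$ give
$$\frac{\|\phi_j\|_t}{\|\phi_j\|_1}\ge\frac1{8\Lambda}\Big(\frac n{2\Lambda R_n}\Big)^{1-\frac1t}.$$
Let $\vartheta=(\frac1p-\frac1t)/(1-\frac1t)\in(0,1]$. Since $\|\phi_j\|_p\le\|\phi_j\|_1^{\vartheta}\|\phi_j\|_t^{1-\vartheta}$, it follows that
$$\frac{\|\phi_j\|_t}{\|\phi_j\|_p}\ge\frac1{8\Lambda}\Big(\frac n{2\Lambda R_n}\Big)^{\frac1p-\frac1t}\qquad(j\in J_n). \tag{17}$$

Now $R_n=n^{o(1)}$ and $j^{-2s}\ge n^{-2s}$ for $j\le n$. The supremum in part 1 is therefore at least $n^{-2s+1/p-1/t-o(1)}$. Since $|J_n|\ge n/(8\Lambda)$, the series in part 2 is at least $n^{1+r(-2s+1/p-1/t)-o(1)}$. Letting $n\to\infty$ proves both parts.

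The case $p=1$, $t=\infty$ shows that (1) requires $s\ge\frac12$. By (3), the normalized Haar system satisfies (1) for every such $s$. ∎

## 5 Conclusions

The restriction $s\ge\frac12$ met by the Haar and Franklin systems in the $L^1$ theory of Schauder mirror descent is shared by every normalized Schauder basis. Below this value, a normalized system satisfying (1) must give up the basis property, as the Fourier system does in the experiments of [1].

For orthonormal systems, the trade-off (7) between flatness and the basis constant is sharp up to absolute factors. For general bases the power of $n$ is sharp, but we have not decided whether the logarithmic factor is necessary. It remains open whether $R_n$ in Theorem 2 can be replaced by a constant depending only on $\Lambda$. If so, Corollary 2 would hold with subsets of proportional size.

## A Appendix

**Lemma A.1.** *Every Lipschitz function $F:[0,W]\to\mathbb R$ satisfies*
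$$\int_0^W\!\!\int_0^W\frac{(F(u)-F(v))^2}{(u-v)^2}\,du\,dv\le32\int_0^W|F|+24\int_0^W|F|\,(F')^2.$$

*Proof.* By symmetry, the left side is at most twice the integral over the pairs with $|F(v)|\le|F(u)|$ and $F(u)\ne0$. Fix such a $u$ and put $r=|F(u)|/2$. The points with $|v-u|\ge r$ contribute at most $4F(u)^2\cdot2/r=16|F(u)|$ to the $v$-integral.

For the remaining points, let $G=F|F|^{1/2}$, so that $(G')^2=\frac94|F|(F')^2$ almost everywhere. We claim that
$$|F(u)|\,(F(u)-F(v))^2\le\tfrac43\,(G(u)-G(v))^2.$$
By homogeneity we may take $F(u)=1$ and $F(v)=\pm b$ with $0\le b\le1$. For the plus sign, use $1-b\le1-b^{3/2}$. For the minus sign, $b-b^{3/2}\le\frac4{27}$ gives $1+b\le\frac{31}{27}(1+b^{3/2})$, and $(\frac{31}{27})^2<\frac43$.

Extend $G'$ by zero, and let
$$M^\pm(u)=\sup_{h>0}\frac1h\int_0^h|G'(u\pm z)|\,dz.$$
By the claim, the points with $|v-u|<r$ contribute at most
$$\frac{4r}{3|F(u)|}\big(M^+(u)^2+M^-(u)^2\big)=\frac23\big(M^+(u)^2+M^-(u)^2\big).$$
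The one-sided Hardy–Littlewood maximal theorem [6] states that $\int(M^\pm)^2\le4\int(G')^2$. Hence the last expression has $u$-integral at most $12\int|F|(F')^2$. Adding the two contributions and doubling proves the lemma. ∎

**Lemma A.2.** *For $1\le M\le\sqrt n$, there are $n$ orthonormal functions on $[0,1]$, bounded by $M$, with $\Lambda_n\le3+\log_2(n/M^2)$.*

*Proof.* Choose $k$ with $2^k\le M^2<2^{k+1}$, and put $l=\lceil\log_2(n/2^k)\rceil$. Then $l\le2+\log_2(n/M^2)$.

Consider the Walsh functions in the Paley order. A block with indices $b2^i,\dots,(b+1)2^i-1$ has a kernel of modulus $2^i$ when $x$ and $y$ lie in the same dyadic interval of length $2^{-i}$, and zero otherwise. Its projection thus has norm one on $L^1$. Any initial segment of length at most $2^l$ is a union of at most $l+1$ such blocks.

Transplant the first $2^l$ Walsh functions to each of the $2^k$ dyadic intervals of length $2^{-k}$, and multiply them by $2^{k/2}$. List them interval by interval and keep the first $n$. These functions are orthonormal and bounded by $2^{k/2}\le M$. Different intervals are disjoint, so $\Lambda_n\le l+1$. ∎
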